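# A Short Proof of the Chen–Pouzo Consistency and Rate Theorems under a Uniform First-Stage Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Pouzo (2008) derived the consistency and convergence rates of the penalized sieve minimum distance (SMD) estimator in conditional moment models that may be nonlinear, nonsmooth and ill-posed. We give a short, self-contained proof under their hypotheses, which include a uniform error bound for the first-stage estimator of the conditional mean. The estimator is compared once with the sieve approximation of the true function. The three consistency theorems are read off this comparison. A rescaling turns it into a quadratic inequality that gives the rates in all tuning regimes at once. Four accompanying claims of the original paper are false as printed, and we give counterexamples and corrected statements. The most important is that variance and approximation bounds can replace the uniform bound for a series least squares first stage. We prove that claim under additional envelope and entropy conditions.

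KEYWORDS: Penalized sieve minimum distance, ill-posed inverse problem, modulus of continuity, nonsmooth residuals.

JEL Classification: C13, C14.

## 1 Introduction

Let an unknown function $h_0$ satisfy

$$E[\rho(Z,h_0)\mid X]=0,\qquad Z=(Y,X), \tag{1.1}$$

where the residual $\rho$ is known and may be discontinuous in $h$. Two examples are nonparametric mean instrumental variables regression (NPIV), with $\rho=Y_1-h(Y_2)$, and its quantile counterpart (NPQIV), with $\rho=1\{Y_1\le h(Y_2)\}-\alpha$.

Newey and Powell (2003) and Ai and Chen (2003) studied SMD estimation of (1.1) on compact parameter spaces. Rates for the two examples were found by Hall and Horowitz (2005), Blundell, Chen and Kristensen (2007) and Horowitz and Lee (2007). Chen and Pouzo (hereafter CP, 2008) added a penalty and treated the general model without compactness. Their main result has two parts: consistency (CP Theorems 3.2–3.4) and convergence rates (CP Theorems 4.1–4.3, made explicit in CP Corollaries 5.1–5.3). We reprove both parts.

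CP prove consistency by Wald's method. They bound from below the infimum of the penalized population criterion outside a ball around $h_0$. Related separation arguments are used by Chernozhukov, Newey and Santos (2015) and Chen, Pouzo and Powell (2019). In an ill-posed problem this infimum tends to zero, and finding its order takes a different argument for each kind of regularization.

We never form that infimum. One inequality at the estimator shows that the unpenalized criterion $Q$ tends to zero there, whatever the regularization. With this known, the same inequality gives consistency. For the rates, convexity bounds the strong error by an affine function of the weak error. The inequality then becomes $u^2\le O_P(1)(1+u)$ for the normalized weak error $u$.

| Result in CP | Route in CP | Route here |
|---|---|---|
| Theorem 3.2 | Lemma B.4 | One division |
| Theorem 3.3 | Lemmas 3.1 and B.4, an existence theorem for minimizers, subsequences | $Q$ is bounded away from zero on a fixed compact set |
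| Theorem 3.4 | Lemmas 3.1 and B.4, cases and subcases | One substitution |
| Theorems 4.1–4.3 | Two comparison arguments, separate regimes | One quadratic inequality |
| Corollaries 5.1–5.3 | Lemmas 5.1–5.3, two moduli of continuity | One split of the coefficients |

This route also avoids two gaps. CP's proof of Theorem 3.4 cancels a penalty term that their Lemma B.4 has multiplied by a constant. Their Theorem 4.3 ties the penalty weight to the realized estimation error, whereas their corollaries need a nonrandom weight.

The ingredients are classical. Bounding misfit and penalty separately after one comparison is standard in Tikhonov regularization; see Seidman and Vogel (1989), Engl, Kunisch and Neubauer (1989) and, for random noise, Bissantz, Hohage and Munk (2004). The closest arguments we know are the deterministic ones of Cheng and Yamamoto (2000) and Egger and Hofmann (2018), which combine the comparison with a stability estimate and involve no sieve. The scaling property of the modulus of continuity is also known; see Hofmann, Mathé and Schieck (2008). Our weak-norm bound is CP's inequality (C.1), and the split of coefficients is the one in their Lemma 5.2. Our contribution is to show that these steps alone give the whole result.

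We use CP's Assumption 3.8, the uniform first-stage bound. Four claims attached to their statements cannot be proved, because they are false (Appendix D).

1. CP allow their Assumptions 3.9–3.10 to replace Assumption 3.8 for series least squares (LS). We prove this after adding envelope and entropy conditions.
2. The conclusions about the value of the penalty in CP Theorems 3.2 and 3.4(b) need a lower bound on the penalty weight. The consistency conclusions are unaffected.
3. The $o(\sqrt{\lambda_n})$ refinement in CP Theorem 4.1(1) needs a further condition. Lower semicontinuity of the penalty at $h_0$ suffices.
4. The inequality $r_m\ge(\gamma_h+a)/d$ in CP Corollary 5.3(1.ii) has to be assumed.

The published version, Chen and Pouzo (2012), revises the assumptions and adds an entropy condition for series LS. Our itemized comparisons refer only to the 2008 text, and we claim no priority for noticing that it needs corrections. We do not treat CP's extensions (their Theorem 3.5 and Corollary 4.1) or the applications in their Section 6.

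Section 2 defines the estimator and states the basic inequality. Sections 3–5 give consistency, general rates and explicit rates. Section 6 treats series LS, and Section 7 concludes. Appendices A and B contain the entire proof of the main result.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$. We abbreviate "with probability approaching one" to wpa1. Probabilities are outer probabilities where necessary. Brackets after an assumption list the assumptions of CP from which it comes.

## 2 Penalized SMD Estimators

Let $h_0\in\mathcal H$, a subset of a Banach space $(\mathbf H,\|\cdot\|_c)$. Let $\widehat m(X,h)$ estimate $m(X,h)\equiv E[\rho(Z,h)\mid X]$, and put

$$Q(h)\equiv E|m(X,h)|^2,\qquad \widehat Q_n(h)\equiv\frac1n\sum_{i=1}^n|\widehat m(X_i,h)|^2 .$$

The sieves $\mathcal H_n\subseteq\mathcal H$ may be infinite dimensional and noncompact. The penalty $P:\mathcal H\to[0,\infty)$ has a sample version $\widehat P_n$ and a weight $\lambda_n\ge0$. In the unpenalized case $\lambda_n\equiv0$ we set $\widehat P_n=P=0$.

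**ASSUMPTION 2.1.** [CP 3.2] *There are $h_{0n}\in\mathcal H_n$ with $\|h_{0n}-h_0\|_c\to0$ and $Q(h_{0n})\to0$.*

**ASSUMPTION 2.2.** [CP 3.8] *There are constants $c,C>0$ and a positive sequence $\delta_n\to0$ such that, uniformly over $h\in\mathcal H_n$,*

$$cQ(h)-O_P(\delta_n^2)\le\widehat Q_n(h)\le CQ(h)+O_P(\delta_n^2).$$

**ASSUMPTION 2.3.** [CP 3.4] *$\lambda_n\to0$ and $e_n\equiv2\sup_{\mathcal H_n}|\widehat P_n-P|+|P(h_{0n})-P(h_0)|=O_P(1)$.*

CP's Assumption 3.8 states that $\|\widehat m-m\|_X^2=O_P(\delta_n^2)$ and $\widehat Q_n\asymp\|\widehat m\|_X^2$ uniformly on $\mathcal H_n$, where $\|\cdot\|_X$ is the $L^2$ norm under the law of $X$. It implies Assumption 2.2 because

$$\tfrac12Q-\|\widehat m-m\|_X^2\le\|\widehat m\|_X^2\le2Q+2\|\widehat m-m\|_X^2 .$$

Chen and Pouzo (2012) also state their first-stage condition as a pair of such inequalities.

A *penalized SMD estimator* is any $\widehat h_n\in\mathcal H_n$ satisfying

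$$\widehat Q_n(\widehat h_n)+\lambda_n\widehat P_n(\widehat h_n)\le\inf_{h\in\mathcal H_n}\{\widehat Q_n(h)+\lambda_n\widehat P_n(h)\}+O_P(\delta_n^2). \tag{2.1}$$

This includes every exact minimizer, and it does not require the infimum to be attained. Put $r_n^2\equiv\delta_n^2+Q(h_{0n})$.

**LEMMA 2.1.** *Under Assumptions 2.1–2.3,*

$$cQ(\widehat h_n)+\lambda_n\{\widehat P_n(\widehat h_n)-\widehat P_n(h_{0n})\}\le O_P(r_n^2). \tag{2.2}$$

*Consequently,*

$$cQ(\widehat h_n)+\lambda_n\{P(\widehat h_n)-P(h_0)\}\le O_P(r_n^2)+\lambda_ne_n, \tag{2.3}$$

$$Q(\widehat h_n)+\lambda_nP(\widehat h_n)=O_P(r_n^2+\lambda_n)=o_P(1). \tag{2.4}$$

## 3 Consistency

A *gauge* is a nondecreasing function $g:[0,\infty)\to[0,\infty)$ that is positive on $(0,\infty)$. Each of the next three assumptions describes one source of regularization.

**ASSUMPTION 3.1.** [CP 3.12] *There are numbers $B_n\ge0$ and a gauge $g_m$ such that $Q(h)\ge B_ng_m(\|h-h_0\|_c)$ on $\mathcal H_n$.*

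This always holds with $B_n=0$.

**ASSUMPTION 3.2.** [CP 3.1(iii), 3.7(ii), 3.13(i)] *$Q$ is lower semicontinuous on $\mathcal H$ and vanishes only at $h_0$. Every set $\{h\in\mathcal H:P(h)\le M\}$ is compact.*

**ASSUMPTION 3.3.** [CP 3.11, 3.14, 3.15] *We have $e_n=o_P(1)$, and there are $t_0\in\mathbf H^*$ and a gauge $g$ such that:*

*(i) $P(h)-P(h_0)\ge\langle t_0,h-h_0\rangle+g(\|h-h_0\|_c)$ on $\bigcup_n\mathcal H_n$;*

*(ii) $\liminf_i\langle t_0,h^{(i)}-h_0\rangle\ge0$ whenever $h^{(i)}\in\bigcup_n\mathcal H_n$ and $Q(h^{(i)})\to0$.*

CP state (ii) for sequences whose $k$-th term lies in the $k$-th sieve. Their sieves are nested, so any sequence in the union can be padded to one of that form. Their condition therefore implies ours.

**THEOREM 3.1.** *Let Assumptions 2.1–2.3 hold. Then $\|\widehat h_n-h_0\|_c=o_P(1)$ in each of the following cases:*

*(a) Assumption 3.1 holds and $r_n^2+\lambda_n=o(B_n)$;*

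*(b) Assumption 3.2 holds and $r_n^2=O(\lambda_n)$;*

*(c) Assumptions 3.1 and 3.3 hold and $r_n^2=o(B_n+\lambda_n)$.*

*Moreover, $P(\widehat h_n)=O_P(1)$ whenever $r_n^2=O(\lambda_n)$. In case (c), $P(\widehat h_n)=P(h_0)+o_P(1)$ whenever $r_n^2=o(\lambda_n)$.*

Cases (a), (b) and (c) give CP Theorems 3.2, 3.3 and 3.4. The two alternatives in the last of these are $B_n=0$ and $B_n>0$.

## 4 Convergence Rates

As in CP, we now take $\widehat P_n=P$. Let $\|\cdot\|_s\le\|\cdot\|_c$ be the strong norm. The weak seminorm is $\|v\|\equiv\|\frac{dm(\cdot,h_0)}{dh}[v]\|_X$.

**ASSUMPTION 4.1.** [CP 4.1 and the localization in CP Theorem 4.1] *(i) There are convex sets $\mathcal H_{osn}\subseteq\mathcal H_n$ that contain $h_{0n}$, contain $\widehat h_n$ wpa1, and have $\|\cdot\|_c$-diameter tending to zero. (ii) $\|h-h_0\|^2\lesssim Q(h)$ on $\mathcal H_{osn}$, and $Q(h_{0n})\lesssim\|h_{0n}-h_0\|^2$.*

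CP define $\mathcal H_{osn}$ as a shrinking neighborhood of $h_{0n}$, and their proofs tacitly use that the local sets contain $h_{0n}$.

**ASSUMPTION 4.2.** [CP 4.2] *$P(h_{0n})-P(h)\le C\|h-h_{0n}\|_s$ on $\mathcal H_{osn}$, for some constant $C$.*

Write $w_n\equiv\|\widehat h_n-h_{0n}\|$ and $x_n\equiv\|\widehat h_n-h_{0n}\|_s$ for the two errors, and put $\bar\delta_n\equiv\max\{\delta_n,\|h_{0n}-h_0\|\}$. The sieve modulus of continuity is

$$\omega_n(\tau)\equiv\sup\{\|h-h_{0n}\|_s:\ h\in\mathcal H_{osn},\ \|h-h_{0n}\|\le\tau\}.$$

**THEOREM 4.1.** *Let Assumptions 2.1–2.3 and 4.1 hold with $\widehat P_n=P$.*

*(1) We have*

$$w_n^2\le O_P(\bar\delta_n^2)+C\lambda_n\{P(h_{0n})-P(\widehat h_n)\}^+. \tag{4.1}$$

*The last term is always $O(\lambda_n)$. Under Assumption 4.2 it is $O_P(\lambda_nx_n)=o_P(\lambda_n)$. It is also $o_P(\lambda_n)$ if $P(h_{0n})\to P(h_0)$ and $P$ is lower semicontinuous at $h_0$.*

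*(2) Let $\tau_n\ge\bar\delta_n$ be nonrandom. Suppose that $\lambda_n=O(\tau_n^2)$, or that Assumption 4.2 holds and $\lambda_n\min\{x_n,\omega_n(\tau_n)\}=O_P(\tau_n^2)$. Then $w_n=O_P(\tau_n)$ and*

$$\|\widehat h_n-h_0\|_s\le\|h_{0n}-h_0\|_s+O_P(\omega_n(\tau_n)). \tag{4.2}$$

Part (1) gives CP Theorem 4.1. For CP Theorems 4.2 and 4.3, take $\tau_n=\bar\delta_n$. Those theorems assume either $\lambda_n\le\delta_n^2$, or Assumption 4.2 with $\lambda_nx_n\le\delta_n^2$, so part (2) applies. They also assume $\omega_n(\|h_{0n}-h_0\|)\lesssim\|h_{0n}-h_0\|_s$, under which (4.2) becomes their conclusion

$$\|\widehat h_n-h_0\|_s=O_P\big(\|h_{0n}-h_0\|_s+\omega_n(\delta_n)\big).$$

If $h_{0n}=h_0$, then $\omega_n$ is at most CP's unrestricted modulus, which is a supremum over a larger set. This gives the last assertion of CP Theorem 4.3.

## 5 Sieve Modulus of Continuity and Explicit Rates

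**ASSUMPTION 5.1.** [CP 5.1(i), 5.2] *(i) $\|\cdot\|_s$ is the norm of a Hilbert space with a Riesz basis $\{q_j\}$, so that $h=\sum_jh_jq_j$ and $\|h\|_s^2\asymp\sum_jh_j^2$. The sieve lies in the closed span of $\{q_j:j\le k(n)\}$, where $k(n)\le\infty$, and $h_{0n}$ is the corresponding truncation of $h_0$. (ii) For a positive nonincreasing sequence $\{b_j\}$,*

$$\sum_jb_jv_j^2\lesssim\|v\|^2\ \text{ for } v\in\mathcal H_{osn}-h_{0n},\qquad \|v\|^2\lesssim\sum_jb_jv_j^2\ \text{ for } v=h_{0n}-h_0 .$$

We state the first inequality for differences, which is how CP apply it. Define the tail bound

$$\beta_n(k)^2\equiv\sup\Big\{\sum_{j>k}h_j^2:\ h\in\mathcal H_{osn}\cup\{h_0\}\Big\}.$$

A finite index $k\le k(n)$, which may depend on $n$, is *admissible* if $\lambda_n=O(\delta_n^2)$, or if Assumption 4.2 holds and $\lambda_n=O(\delta_n\sqrt{b_k})$.

Fix $\gamma>0$ (CP's $\gamma_h$) and a positive sequence $\nu_j\uparrow\infty$. The problem is *mildly ill-posed* if $b_j\asymp\nu_j^{-2a}$ with $a\ge0$. It is *severely ill-posed* if $b_j\asymp\exp(-\nu_j^a)$ with $a>0$.

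**COROLLARY 5.1.** *Let Assumptions 2.1–2.3, 4.1 and 5.1 hold with $\widehat P_n=P$. For every admissible $k$,*

$$\|\widehat h_n-h_0\|_s=O_P\big(\beta_n(k)+\delta_n/\sqrt{b_k}\big). \tag{5.1}$$

*(1) Suppose that $k(n)$ is finite and admissible, $\delta_n^2\asymp k(n)/n$, and $\|h_{0n}-h_0\|_s\lesssim\nu_{k(n)}^{-\gamma}$. Then the rate is*

$$\nu_{k(n)}^{-\gamma}+\sqrt{k(n)/(nb_{k(n)})}.$$

*Let also $\nu_k\asymp k^{1/d}$. In the mild case the rate is $n^{-\gamma/(2(\gamma+a)+d)}$ if $k(n)\asymp n^{d/(2(\gamma+a)+d)}$. In the severe case it is $(\ln n)^{-\gamma/a}$ if $k(n)\asymp(\ln n)^{d/a}$ and $\nu_{k(n)}^a\le\theta\ln n$ for some $\theta<1$.*

*(2) Suppose that $\|\sum_{j>k}h_jq_j\|_s\le M\nu_{k+1}^{-\gamma}$ for all $k$ and all $h\in\mathcal H_{osn}\cup\{h_0\}$. Let $k^*$ be the first index with $\delta_n/\sqrt{b_{k^*}}\ge M\nu_{k^*}^{-\gamma}$, and suppose that it is admissible. Then the error is $O_P(\delta_n/\sqrt{b_{k^*}})$. It is also $O_P(\delta_n^{\gamma/(\gamma+a)})$ in the mild case and $O_P(|\ln\delta_n|^{-\gamma/a})$ in the severe case.*

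Part (1) gives CP Corollaries 5.1 and 5.2. We have written out the balancing choices that CP abbreviate as $k(n)=O(\cdot)$. For NPIV, these rates match the lower bounds of Chen and Reiss (2011).

Part (2) gives CP Corollary 5.3, and our $k^*$ equals theirs whenever theirs exists. In that corollary the first stage uses $J_n$ terms and has approximation error $O(J_n^{-r_m})$, and the tuning gives $\delta_n\lesssim n^{-r_m/(2r_m+1)}$. The two rates become

$$n^{-\frac{r_m}{2r_m+1}\frac{\gamma}{\gamma+a}}\qquad\text{and}\qquad(\ln n)^{-\gamma/a}.$$

The first is at most $n^{-\gamma/(2(\gamma+a)+d)}$ when $r_m\ge(\gamma+a)/d$.

## 6 Application: The Series LS First Stage

Let $p(X)$ be a vector of $J_n\ge2$ basis functions. The series LS estimator is

$$\widehat m(x,h)=p(x)'\widehat G^{-}\widehat\psi(h),\qquad \widehat G\equiv\frac1n\sum_ip(X_i)p(X_i)',\qquad \widehat\psi(h)\equiv\frac1n\sum_ip(X_i)\rho(Z_i,h).$$

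We take $\rho$ to be scalar. Vector residuals are handled by summing over coordinates.

**CONDITION 6.1.** [CP 3.1(i), 3.9, 3.10(ii)] *The data are i.i.d., $E[pp']=I$, and $\xi_n\equiv\sup_x|p(x)|$ satisfies $\xi_n^2\ln J_n=o(n)$. Uniformly over $h\in\mathcal H_n$, the $\|\cdot\|_X$-distance from $m(\cdot,h)$ to the span of $p$ is $O(b_{m,J_n})$.*

The normalization $E[pp']=I$ does not change the estimator. CP add only a bound on $\mathrm{Var}[\rho(Z,h)\mid X]$. Their Lemma B.3 then passes from a supremum of expectations to the supremum itself, and Example D.1 shows that this step fails. We use the following condition instead, in which $N$ denotes a covering number.

**CONDITION 6.2.** *The functions $\rho(\cdot,h)$, $h\in\mathcal H_n$, belong to a pointwise measurable class $\mathcal R_n$ with envelope $F\ge1$, and:*

*(i) either $F$ is bounded, or $E[F^4\mid X]$ is bounded and $\xi_n^2J_n=O(n)$;*

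*(ii) $\int_0^1\sqrt{\ln N_n(\varepsilon)}\,d\varepsilon\le\sqrt{V_n}$, where $N_n(\varepsilon)\equiv\sup_\mu N(\varepsilon\|F\|_{L^2(\mu)},\mathcal R_n,L^2(\mu))$ and $\mu$ ranges over finitely supported probability measures.*

**PROPOSITION 6.1.** *Under Conditions 6.1 and 6.2, Assumption 2.2 holds with $\delta_n^2=(J_n+V_n)/n+b_{m,J_n}^2$, provided that this tends to zero.*

The proof bounds the entropy of a product class, a device used for series quantile regression by Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019).

Consider NPQIV with a sieve contained in a linear space of dimension $k(n)$. Adjoin the constants to that space, which makes the residual class pointwise measurable. The sets $\{y_1\le h(y_2)\}$ form a VC class of index $O(k(n))$, so $\ln N_n(\varepsilon)\lesssim k(n)\ln(e/\varepsilon)$ with $F=1$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.4). Hence we may take $V_n\asymp k(n)$. If Condition 6.1 holds with $J_n\asymp k(n)$ and $b_{m,J_n}^2\lesssim J_n/n$, then $\delta_n^2\asymp k(n)/n$, as Corollary 5.1(1) requires.

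## 7 Conclusion

Given CP's uniform first-stage bound, their consistency and rate results follow from one comparison of criterion values, subject to the corrections listed in Section 1. Nonsmoothness of the residual matters only when that bound is verified. For series LS, the verification needs a restriction on the size of the residual class.

## A Consistency

PROOF OF LEMMA 2.1: Bound the infimum in (2.1) by the value at $h_{0n}$. Apply the lower bound of Assumption 2.2 at $\widehat h_n$ and the upper bound at $h_{0n}$. This gives (2.2). The terms in braces in (2.2) and (2.3) differ by at most $e_n$, which gives (2.3). Moving $\lambda_nP(h_0)$ to the right gives (2.4). *Q.E.D.*

PROOF OF THEOREM 3.1: Put $D_n\equiv\|\widehat h_n-h_0\|_c$. If $g(D_n)=o_P(1)$ for some gauge $g$, then $D_n=o_P(1)$. By (2.4), $Q(\widehat h_n)=o_P(1)$, and $P(\widehat h_n)=O_P(1)$ when $r_n^2=O(\lambda_n)$.

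(a) By (2.4), $g_m(D_n)\le Q(\widehat h_n)/B_n=o_P(1)$.

(b) Fix $\varepsilon,M>0$. On the compact set $\{h\in\mathcal H:P(h)\le M,\ \|h-h_0\|_c\ge\varepsilon\}$, the function $Q$ is positive and lower semicontinuous, hence at least some $\eta>0$. Therefore

$$\Pr(D_n\ge\varepsilon)\le\Pr(P(\widehat h_n)>M)+\Pr(Q(\widehat h_n)\ge\eta).$$

Let $n\to\infty$ and then $M\to\infty$.

(c) Assumption 3.3(ii) says that for each $\varepsilon>0$ there is an $\eta>0$ such that, on the sieves, $Q(h)<\eta$ implies $\langle t_0,h-h_0\rangle>-\varepsilon$. Since $Q(\widehat h_n)=o_P(1)$, Assumption 3.3(i) gives

$$P(\widehat h_n)-P(h_0)\ge g(D_n)-o_P(1). \tag{A.1}$$

Substituting (A.1) and Assumption 3.1 into (2.3),

$$cB_ng_m(D_n)+\lambda_ng(D_n)\le O_P(r_n^2)+o_P(\lambda_n)=o_P(B_n+\lambda_n).$$

So the gauge $\min\{cg_m,g\}$ is $o_P(1)$ at $D_n$. If $r_n^2=o(\lambda_n)$, then (2.3) gives $P(\widehat h_n)-P(h_0)\le o_P(1)$, and (A.1) gives the reverse bound. *Q.E.D.*

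## B Convergence Rates

PROOF OF THEOREM 4.1: Work on the event $\widehat h_n\in\mathcal H_{osn}$.

(1) Assumption 4.1(ii) gives $w_n^2\lesssim Q(\widehat h_n)+\bar\delta_n^2$ and $r_n\lesssim\bar\delta_n$. So (2.2) gives (4.1). The difference $P(h_{0n})-P(\widehat h_n)$ is at most $P(h_{0n})=O(1)$. Under Assumption 4.2 it is at most $Cx_n=o_P(1)$. Under the last pair of conditions it is at most $o_P(1)$, because $\mathcal H_{osn}$ shrinks to $h_0$.

(2) Put $u_n\equiv w_n/\tau_n$. By convexity, the point $h_{0n}+(\widehat h_n-h_{0n})/(1+u_n)$ lies in $\mathcal H_{osn}$. Its weak distance from $h_{0n}$ is at most $\tau_n$, so

$$x_n\le(1+u_n)\min\{x_n,\omega_n(\tau_n)\}. \tag{B.1}$$

Divide (4.1) by $\tau_n^2$. Under the first hypothesis on $\lambda_n$, the last term becomes $O(1)$. Under the second it is at most a constant times $\lambda_nx_n/\tau_n^2$, which is $O_P(1)(1+u_n)$ by (B.1). In both cases

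$$u_n^2\le O_P(1)(1+u_n).$$

Thus $u_n=O_P(1)$. Now (B.1) and the triangle inequality give (4.2). *Q.E.D.*

PROOF OF COROLLARY 5.1: Write $\beta=\beta_n(k)$. The first $k$ coefficients of $h_{0n}-h_0$ vanish, so $\|h_{0n}-h_0\|_s\lesssim\beta$ and $\|h_{0n}-h_0\|\le C\sqrt{b_k}\,\beta$. Hence $\tau_n\equiv\delta_n+C\sqrt{b_k}\,\beta\ge\bar\delta_n$. For $v\in\mathcal H_{osn}-h_{0n}$,

$$\|v\|_s^2\lesssim\frac1{b_k}\sum_{j\le k}b_jv_j^2+\sum_{j>k}v_j^2\lesssim\frac{\|v\|^2}{b_k}+\beta^2 .$$

Thus $\omega_n(\tau_n)\lesssim\tau_n/\sqrt{b_k}$. Admissibility gives either $\lambda_n\lesssim\tau_n^2$, or Assumption 4.2 with $\lambda_n\omega_n(\tau_n)\lesssim\delta_n\tau_n\le\tau_n^2$. Theorem 4.1(2) now yields (5.1).

(1) Take $k=k(n)$, for which $\beta\asymp\|h_{0n}-h_0\|_s$, and substitute the stated choices of $k(n)$.

(2) For large $n$ we have $k^*\ge2$, and $k^*-1$ is admissible. At this index (5.1) gives the rate

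$$\nu_{k^*}^{-\gamma}+\delta_n/\sqrt{b_{k^*-1}}\lesssim\delta_n/\sqrt{b_{k^*}} .$$

By the definition of $k^*$, each term on the left is of order $\min\{\nu_j^{-\gamma},\delta_n/\sqrt{b_j}\}$, with $j=k^*$ or $j=k^*-1$. Bound this minimum by its first entry when $\nu_j\ge T$ and by its second entry otherwise. In the mild case, $T=\delta_n^{-1/(\gamma+a)}$ gives $O(\delta_n^{\gamma/(\gamma+a)})$. In the severe case, $T=|\ln\delta_n|^{1/a}$ gives $O(|\ln\delta_n|^{-\gamma/a}+\delta_n^{1/2})$. *Q.E.D.*

## C Application

We use two standard inequalities, neither of which is needed in Appendices A and B. Let $\|\cdot\|_n$ be the empirical $L^2$ norm.

The first is due to Rudelson (1999); see Belloni, Chernozhukov, Chetverikov and Kato (2015, Lemma 6.2). For i.i.d. data with $E[pp']=I$, $|p|\le\xi_n$ and $J_n\ge2$,

$$E\|\widehat G-I\|_{op}\lesssim\frac{\xi_n^2\ln J_n}{n}+\sqrt{\frac{\xi_n^2\ln J_n}{n}}. \tag{C.1}$$

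The second combines symmetrization with Dudley's bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). For i.i.d. data and a pointwise measurable class $\mathcal F\ni0$ with a square integrable envelope,

$$E\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(Z_i)-Ef\Big|\lesssim\frac1{\sqrt n}\,E\int_0^\infty\sqrt{\ln N(\eta,\mathcal F,\|\cdot\|_n)}\,d\eta . \tag{C.2}$$

PROOF OF PROPOSITION 6.1: By (C.1), wpa1 the eigenvalues of $\widehat G$ lie in $[1/2,2]$. On that event $\widehat Q_n(h)=\widehat\psi(h)'\widehat G^{-1}\widehat\psi(h)\asymp|\widehat\psi(h)|^2$ for all $h$. The vector $\psi(h)\equiv E\widehat\psi(h)$ holds the coefficients of the projection of $m(\cdot,h)$ on $p$, so

$$Q(h)-O(b_{m,J_n}^2)\le|\psi(h)|^2\le Q(h).$$

It therefore suffices to prove that $E\sup_{\mathcal H_n}|\widehat\psi-\psi|\lesssim\sqrt{(J_n+V_n)/n}$. This expectation is at most the left side of (C.2) for $\mathcal F\equiv\{(u'p)f:|u|\le1,\ f\in\mathcal R_n\}$.

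Put $S\equiv n^{-1}\sum_iF(Z_i)^2p(X_i)p(X_i)'$ and $s\equiv\|S\|_{op}^{1/2}$, so that $\|(u'p)F\|_n\le s|u|$. We claim that $Es=O(1)$. For bounded $F$ this follows from (C.1). Otherwise $\|ES\|_{op}\lesssim1$, and the expected squared Frobenius norm of $S-ES$ is at most $E[F^4|p|^4]/n\lesssim\xi_n^2J_n/n\lesssim1$.

For $\varepsilon\in(0,1)$, take an $\varepsilon$-net of the unit ball with at most $(3/\varepsilon)^{J_n}$ points. For each net point $u$, let $\mu$ give $Z_i$ a weight proportional to $(u'p(X_i))^2$. By the definition of $N_n$, the class $\{(u'p)f:f\in\mathcal R_n\}$ is covered by $N_n(\varepsilon)$ balls of $\|\cdot\|_n$-radius $\varepsilon s$. If all the weights vanish, one ball suffices. Hence

$$N(2\varepsilon s,\mathcal F,\|\cdot\|_n)\le(3/\varepsilon)^{J_n}N_n(\varepsilon).$$

One ball of radius $s$ covers $\mathcal F$, so the integral in (C.2) is at most a constant times $s(\sqrt{J_n}+\sqrt{V_n})$. *Q.E.D.*

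## D Counterexamples

The examples follow the order of the list in Section 1. Let $X$ and $Y$ be independent and uniform on $[0,1]$, and let $h_0=h_{0n}=0$. Take $\|\cdot\|_c$ and $\|\cdot\|_s$ to be the $L^2[0,1]$ norm. In every example the weak norm $\|\cdot\|$ is also this norm, and $Q(h)=\|h\|^2$. Use the cosine basis $q_1=1$, $q_j(x)=\sqrt2\cos((j-1)\pi x)$ for both the sieve and the instruments.

In Examples D.1–D.3, $m(x,h)=h(x)$ and $\mathcal H$ is the Sobolev space with $\|h\|_W^2=\|h\|^2+\|h'\|^2$. The sieve is spanned by $q_1,\dots,q_k$ with $k=\lfloor n^{2/5}\rfloor$. By (C.1), wpa1 we have $\|h\|^2/2\le\|h\|_n^2\le2\|h\|^2$ on the sieve, and we work on that event.

**Example D.1 (series LS).** Let $\sigma_j(Y)$ be the $j$-th binary digit of $Y$, and let $\kappa_j=1/\ln\ln(j+15)$. Put $\rho(Z,h)=2\kappa_j\sigma_j(Y)$ if $h$ is the constant $\kappa_j$, and $\rho(Z,h)=h(X)$ otherwise. With $J_n=2k$, CP's Assumptions 3.9–3.10 hold with no approximation error. Take $\lambda_n=J_n/n$ and $P(h)=\|1-h\|_W^2$. This penalty satisfies Assumptions 3.2, 3.3 and 4.2, with $\langle t_0,h\rangle=-2\int h$.

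Let $L$ be the first $j$ such that $\sigma_j(Y_i)=0$ for all $i\le n$. Since $\Pr(L>4^n)=(1-2^{-n})^{4^n}\to0$, we have $\kappa_L\gtrsim1/\ln n$ wpa1.

The criterion at $\kappa_L$ equals $\lambda_n(1-\kappa_L)^2$. Any $h$ that does at least as well has $\|1-h\|\le1-\kappa_L$, hence $\|h\|\ge\kappa_L$. Such an $h$ must be one of the constants $\kappa_j$, since otherwise $\widehat Q_n(h)\ge\kappa_L^2/2>\lambda_n$. So wpa1 minimizers exist, and all of them lie in $\{\kappa_1,\dots,\kappa_L\}$.

Each fixed $\kappa_j$ is excluded wpa1, because $\widehat Q_n(\kappa_j)\ge(n^{-1}\sum_i\rho(Z_i,\kappa_j))^2\to\kappa_j^2$. The estimator is therefore consistent, and Assumption 4.1 holds. Yet its error is at least of order $1/\ln n$, whereas the series versions of CP's rate theorems give a negative power of $n$.

If instead $\kappa_j\in(1/2,1)$ decreases strictly to $1/2$, the same argument shows that the estimator is inconsistent. This contradicts the series versions of CP Theorems 3.2 and 3.3.

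**Example D.2 (value of the penalty).** Take $\widehat m(x,h)=h(x)-\delta_nq_k(x)$, $\delta_n=k^{-1/2}$, $\lambda_n=k^{-4}$ and $P(h)=\|h\|_W^2$. The hypotheses of CP Theorems 3.2 and 3.4(b) hold, with $t_0=0$. Comparison with $\delta_nq_k$ gives $\|\widehat h_n-\delta_nq_k\|\lesssim\delta_n/k$. The $k$-th coefficient of $\widehat h_n$ therefore exceeds $\delta_n/2$ for large $n$, and $P(\widehat h_n)\gtrsim k^2\delta_n^2=k\to\infty$.

**Example D.3 (the $o(\sqrt{\lambda_n})$ refinement).** Take $\widehat m=m$, $\delta_n=1/n$ and $\lambda_n=4/k^2$. Let $P$ vanish at the points $q_j/j$ and equal one elsewhere. CP's Assumption 3.11 holds. The criterion at $q_k/k$ is at most $2/k^2<\lambda_n$. So $\widehat h_n=q_j/j$ for some $j\le k$, and $1/k\le\|\widehat h_n\|\le2/k$. The error has exact order $\sqrt{\lambda_n}$, although $\bar\delta_n=o(\sqrt{\lambda_n})$.

**Example D.4 (the exponent $r_m$).** Take $\mathcal H_n=\mathcal H=\{h:\sum_jj^4h_j^2\le1\}$ and $\rho(Z,h)=\sum_jh_jq_{j^2}(X)$. CP's Assumptions 5.3 and 5.4 hold with $\nu_j=j$, $\gamma=2$, $a=0$ and $d=1$. But $b_{m,J}\asymp1/J$, so $r_m=1<(\gamma+a)/d$.

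The claimed rate $n^{-2/5}$ also fails. CP Corollary 5.3 permits $J_n\asymp n^{1/3}$, $\lambda_n=n^{-1/3}$ and $P(h)=\|1-h\|^2$. The residual class is bounded. Since $\sum_{j>K}|h_j|\lesssim K^{-3/2}$, its sup-norm entropy is $O(\varepsilon^{-2/3}\ln(e/\varepsilon))$. Proposition 6.1 and Theorem 3.1(a) thus give consistency, and Assumption 4.1 holds. Comparison with the constant $\lambda_n/(1+\lambda_n)$ gives $\|1-\widehat h_n\|^2\le1/(1+\lambda_n)$. Hence $\|\widehat h_n\|\gtrsim n^{-1/3}$.
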